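# Fuzzy Sum Formulas for Convex Subdifferentials by Separation and Renorming

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Jules–Lassonde formulas for the subdifferential of a finite sum of lower semicontinuous convex functions on a Banach space, whose domains have a common point. The weak* formula needs no further assumption. The strong formula is proved under their decoupling condition, and also when the space is reflexive. The argument consists of one separation of convex sets and one application of the Brøndsted–Rockafellar theorem in an equivalent norm.

*Keywords:* Convex function, subdifferential, fuzzy sum rule, decoupling, renorming

*Mathematics Subject Classification:* 52A41, 49J52, 46N10

## 1. Introduction

This note concerns the sum formulas of Jules and Lassonde [7], which followed work of Hiriart-Urruty and Phelps [6], Attouch, Baillon and Théra [1], Thibault [12, 13, 14] and Penot [9]. Its purpose is to prove them, with all their estimates, from two textbook theorems.

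Let $f_1,\dots,f_k:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous convex functions on a Banach space $X$, with $\bigcap_i\operatorname{dom}f_i\neq\emptyset$, and let $x\in X$. The formula in question is

$$\partial\Big(\sum_{i=1}^k f_i\Big)(x)=\tau^*\text{–}\limsup_{x_i\xrightarrow{+}x}\sum_{i=1}^k\partial f_i(x_i). \tag{1}$$

The right side, defined in Section 2, consists of $\tau^*$-limits of sums of subgradients $x_i^*\in\partial f_i(x_i)$ at points tending to $x$. Among other things, the definition requires

$$\operatorname{diam}(x_1,\dots,x_k)\,\|x_i^*\|\to0. \tag{2}$$

By [7, Theorems 4.1 and 4.3, Corollary 4.4], formula (1) always holds for the weak* topology. It holds for the norm topology if a decoupling condition is satisfied at $x$ or if $X$ is reflexive.

The substantial inclusion is "$\subset$". In [7] it is deduced from fuzzy sum rules for nonconvex functions, proved elsewhere. Here we first separate two convex sets to obtain a tuple $u^*$ of approximate subgradients at $x$ itself. We then apply the Brøndsted–Rockafellar theorem on $X^k$ with the norm

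$$N(h)=\varepsilon\|h\|+|\langle u^*,h\rangle|+\|u^*\|\operatorname{diam}(h).$$

Passing from approximate to exact subgradients is Thibault's strategy, and the second term of $N$ is a device of Borwein [2]. Our contribution is the third term. It gives (2) however large $u^*$ may be. Since it vanishes on the diagonal, it does not affect the estimate for the sum of the subgradients. As a result, no penalized problems, nonconvex subdifferentials or conjugate functions are needed.

Section 2 proves the inclusion "$\supset$", and Section 3 carries out the two steps just described. Section 4 derives the formulas. For completeness it also treats the classical exact formula with which [7] ends.

**Notation.** Throughout, $X$ is a real Banach space, the $f_i$ are as above, and $f=\sum_i f_i$. The symbol $\partial$ denotes the subdifferential of convex analysis or its graph, and $B_\lambda(x)$ is a closed ball. We give $X^k$ the maximum norm and its dual $(X^*)^k$ the sum norm. For $v\in X$, $h\in X^k$ and $u^*\in(X^*)^k$, put

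$$\Delta v=(v,\dots,v),\qquad \sigma u^*=\sum_i u_i^*,\qquad \operatorname{diam}(h)=\max_{i,j}\|h_i-h_j\|.$$

Then $\langle u^*,\Delta v\rangle=\langle\sigma u^*,v\rangle$, and $\operatorname{diam}$ is a seminorm with $\operatorname{diam}(h)\le2\|h\|$. Since $\|h-\Delta h_i\|\le\operatorname{diam}(h)$, we have

$$|\langle u^*,h\rangle-\langle\sigma u^*,h_i\rangle|\le\|u^*\|\operatorname{diam}(h),\qquad i=1,\dots,k. \tag{3}$$

The topology $\tau^*$ on $X^*$ is the weak* topology $w^*$, the Mackey topology $\mu^*$, or the norm topology $\|\cdot\|_*$. These are the topologies of uniform convergence on finite sets, on weakly compact convex symmetric sets, and on balls, respectively. In each case the sets involved are bounded. The topology $\mu^*$ lies between the other two.

## 2. Closures of sums of subdifferentials

Following [7], the right side of (1) is the set of $x^*\in X^*$ for which there are nets $(x_{i,\nu},x^*_{i,\nu})_\nu\subset\partial f_i$ such that, for every $i$:

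(i) $x_{i,\nu}\to x$ and $f_i(x_{i,\nu})\to f_i(x)$;

(ii) $\sum_j x^*_{j,\nu}\to x^*$ for $\tau^*$;

(iii) $\operatorname{diam}(x_{1,\nu},\dots,x_{k,\nu})\,\|x^*_{i,\nu}\|\to0$ and $\langle\sum_j x^*_{j,\nu},\,x_{i,\nu}-x\rangle\to0$.

We abbreviate this set to $L_{\tau^*}(x)$.

**Proposition 2.1.** *For every $x\in X$, one has $L_{\tau^*}(x)\subset\partial f(x)$.*

*Proof.* Take nets satisfying (i)–(iii), and let $z\in X$. Adding the subgradient inequalities gives

$$f(z)\ge\sum_i f_i(x_{i,\nu})+\Big\langle\sum_i x^*_{i,\nu},z-x\Big\rangle-\sum_i\langle x^*_{i,\nu},x_{i,\nu}-x\rangle.$$

The last sum tends to $0$, by (iii) and by (3) with $h_i=x_{i,\nu}-x$. Hence $f(z)\ge f(x)+\langle x^*,z-x\rangle$. The choice $z\in\operatorname{dom}f$ shows that $f(x)$ is finite, and so $x^*\in\partial f(x)$. □

**Remark 2.2.** This is the argument used in [7, Proposition 2.3]. That proposition also considers variants of (iii) involving pairings instead of norms. For a given net, control of the pairings does not imply (2). For example, let $f_1=f_2$ be the indicator function of $\mathbb R\times\{0\}$ in the Euclidean plane, and take

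$$x_{1,n}=(1/n,0),\qquad x_{2,n}=0,\qquad x^*_{1,n}=-x^*_{2,n}=(0,n).$$

Then (i) and (ii) hold with $x=0$ and $x^*=0$, and all pairings $\langle x^*_{i,n},x_{j,n}\rangle$ vanish. Yet the product in (2) equals $1$.

## 3. Fuzzy sum rules

We use the following two classical theorems.

**Separation theorem.** *Let $A$ and $B$ be nonempty convex subsets of a normed space. Suppose that they are at positive distance, or that they are disjoint with $A$ closed and $B$ weakly compact. Then some continuous linear functional $\ell$ satisfies $\sup_A\ell<\inf_B\ell$.*

**Brøndsted–Rockafellar theorem** [3]. *Let $(E,N)$ be a Banach space, and let $F:E\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and convex, with $F(0)=0$. Suppose that $u^*\in E^*$ and $\delta>0$ satisfy $u^*\le F+\delta$. Then there is $(y,y^*)\in\partial F$ such that $N(y)\le\delta$ and $|\langle y^*-u^*,h\rangle|\le N(h)$ for all $h\in E$.*

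This is the usual statement for a $\delta$-subgradient at $0$, with primal radius $\delta$ and dual radius $1$.

For the rest of this section, fix $x\in X$ and $x^*\in\partial f(x)$. In particular, every $f_i(x)$ is finite. Define

$$g_1(v)=f_1(x+v)-f_1(x)-\langle x^*,v\rangle,\qquad g_i(v)=f_i(x+v)-f_i(x)\quad(i\ge2),$$

and put $F(h)=\sum_i g_i(h_i)$ for $h\in X^k$. The function $F$ is lower semicontinuous and convex, and

$$F(0)=0,\qquad F(\Delta v)\ge0\quad\text{for all }v\in X. \tag{4}$$

### 3.1. Separation

**Lemma 3.1.** *Let $\varepsilon>0$, and let $K\subset X$ be nonempty, convex and symmetric. Suppose that $K$ is weakly compact, or that $\Delta K\times\{-\varepsilon^2\}$ is at positive distance from $\operatorname{epi}F$. Then there is $u^*\in(X^*)^k$ such that*

$$u^*\le F+\varepsilon^2,\qquad |\langle\sigma u^*,v\rangle|\le\varepsilon^2\quad\text{for all }v\in K.$$

*Proof.* By (4), the closed convex set $\operatorname{epi}F$ does not meet $\Delta K\times\{-\varepsilon^2\}$. Under either hypothesis, separation gives $u^*\in(X^*)^k$ and $s\in\mathbb R$ with

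$$\langle u^*,h\rangle-st<\langle\sigma u^*,v\rangle+s\varepsilon^2\qquad\text{for all }(h,t)\in\operatorname{epi}F,\ v\in K.$$

Taking $(h,t)=(0,0)$ and $v=0$ shows that $s>0$, so we may rescale to $s=1$. Now $v=0$ gives the first assertion. The choice $(h,t)=(0,0)$ and the symmetry of $K$ give the second. □

### 3.2. Renorming

**Lemma 3.2.** *Let $\varepsilon>0$ and $u^*\in(X^*)^k$ satisfy $u^*\le F+\varepsilon^2$. Then there is $(y,y^*)\in\partial F$ such that*

$$\|y\|\le\varepsilon,\qquad|\langle y^*,y\rangle|\le2\varepsilon^2,\qquad\|y^*\|\operatorname{diam}(y)\le6\varepsilon^2, \tag{5}$$

$$|\langle\sigma y^*,v\rangle|\le2\varepsilon\|v\|+2|\langle\sigma u^*,v\rangle|\qquad\text{for all }v\in X. \tag{6}$$

*Proof.* Put

$$N(h)=\varepsilon\|h\|+|\langle u^*,h\rangle|+\|u^*\|\operatorname{diam}(h).$$

Since $\varepsilon\|h\|\le N(h)\le(\varepsilon+3\|u^*\|)\|h\|$, this is an equivalent norm on $X^k$. Apply the Brøndsted–Rockafellar theorem in $(X^k,N)$ with $\delta=\varepsilon^2$. As $|\langle u^*,h\rangle|\le N(h)$, the resulting pair $(y,y^*)\in\partial F$ satisfies

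$$N(y)\le\varepsilon^2,\qquad|\langle y^*,h\rangle|\le2N(h)\quad\text{for all }h\in X^k.$$

The first inequality gives $\|y\|\le\varepsilon$. In the second, $h=y$ gives $|\langle y^*,y\rangle|\le2\varepsilon^2$, and $h=\Delta v$ gives (6). The second also gives $\|y^*\|\le2\varepsilon+6\|u^*\|$, whence

$$\|y^*\|\operatorname{diam}(y)\le4\varepsilon\|y\|+6\|u^*\|\operatorname{diam}(y)\le6N(y)\le6\varepsilon^2.\qquad\square$$

**Proposition 3.3.** *Suppose that there are nets $\varepsilon_\nu>0$ and $u_\nu^*\in(X^*)^k$ with $\varepsilon_\nu\to0$, $u^*_\nu\le F+\varepsilon_\nu^2$ and $\sigma u^*_\nu\to0$ for $\tau^*$. Then $x^*\in L_{\tau^*}(x)$.*

*Proof.* Take $(y_\nu,y_\nu^*)\in\partial F$ from Lemma 3.2. Varying one coordinate at a time shows that $y^*_{i,\nu}\in\partial g_i(y_{i,\nu})$. We first check (i)–(iii) for the functions $g_i$, with $(0,0)$ in place of $(x,x^*)$.

Condition (ii) follows from (6), and condition (iii) from (5) and (3). For (i), we have $y_\nu\to0$ by (5), so $\liminf_\nu g_i(y_{i,\nu})\ge0$ for every $i$. The subgradient inequality, tested at $0$, gives

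$$\sum_i g_i(y_{i,\nu})=F(y_\nu)\le\langle y^*_\nu,y_\nu\rangle\le2\varepsilon_\nu^2.$$

Hence $g_i(y_{i,\nu})\to0$ for every $i$.

Now put $x_{i,\nu}=x+y_{i,\nu}$, $x^*_{1,\nu}=y^*_{1,\nu}+x^*$, and $x^*_{i,\nu}=y^*_{i,\nu}$ for $i\ge2$. These pairs lie in $\partial f_i$ and satisfy (i) and (ii). The quantities in (iii) change by at most $2\|x^*\|\varepsilon_\nu$, so (iii) holds too. □

**Remark 3.4.** For $K$ the convex hull of a finite symmetric set, Lemma 3.1 is essentially the $\varepsilon$-subdifferential formula of Hiriart-Urruty and Phelps [6]. The idea of combining that formula with the Brøndsted–Rockafellar theorem goes back to Thibault [12]; see also [13, 14] and Fitzpatrick and Simons [4]. Borwein [2] added a multiple of $|\langle u^*,\cdot\rangle|$ to the norm in order to control the pairing.

Applied to each $g_i$ separately, these tools bound the diameter by a multiple of $\varepsilon$. This does not give (2), because nothing bounds $\varepsilon\|u^*\|$. Lemma 3.2 moves all $k$ points together, in a norm chosen after $u^*$ is known, and obtains $\|u^*\|\operatorname{diam}(y)\le\varepsilon^2$. We know of no earlier use of this norm.

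**Remark 3.5.** The established route to (2) is penalization. For instance, Lassonde [8] adds increasing multiples of the distance to the diagonal. He then uses Wijsman convergence of the penalized functions, a stability theorem for slopes based on Ekeland's principle, and a sum rule with a convex Lipschitz summand. The last term of $N$ plays the part of that penalty, but its coefficient is explicit, and there is no convergence of penalized problems to establish.

The methods of [8] also cover nonconvex functions, and Hantoute, Kruger and López [5] extend the decoupling approach to infinite sums. The present argument is confined to finite sums of convex functions.

## 4. Sum formulas

### 4.1. The weak fuzzy formula

**Theorem 4.1.** *Let $f_1,\dots,f_k:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous convex functions on a Banach space, whose domains have a common point. Then (1) holds at every $x\in X$ for $\tau^*=w^*$, and also for $\tau^*=\mu^*$.*

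*Proof.* Let $x^*\in\partial f(x)$. Consider the pairs $\nu=(K,\varepsilon)$, where $\varepsilon>0$ and $K\subset X$ is nonempty, weakly compact, convex and symmetric. Order them by increasing $K$ and decreasing $\varepsilon$. They form a directed set, since $K+K'$ is again such a set and contains $K\cup K'$.

For each $\nu$, Lemma 3.1 gives $u^*_\nu\le F+\varepsilon^2$ with $|\sigma u^*_\nu|\le\varepsilon^2$ on $K$. Thus $\sigma u_\nu^*\to0$ for $\mu^*$, and Proposition 3.3 gives $x^*\in L_{\mu^*}(x)$. Together with Proposition 2.1, this proves

$$\partial f(x)\subset L_{\mu^*}(x)\subset L_{w^*}(x)\subset\partial f(x).\qquad\square$$

### 4.2. The strong fuzzy formula

As in [7], a family $\{\varphi_1,\dots,\varphi_m\}$ of lower semicontinuous functions is *decouplable at $x$* if, for all small $\lambda>0$,

$$\lim_{\eta\searrow0}\ \inf_{B_{\lambda+\eta}(x)}\sum_i\varphi_i=\lim_{\eta\searrow0}\ \inf\Big\{\sum_i\varphi_i(z_i)\ \Big|\ z_i\in B_{\lambda+\eta}(x),\ \operatorname{diam}(z_1,\dots,z_m)\le\eta\Big\}. \tag{DC}$$

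One calls $\{f_1,\dots,f_k,X^*\}$ decouplable at $x$ if $\{f_1,\dots,f_k,z^*\}$ is decouplable at $x$ for each $z^*\in X^*$.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, formula (1) holds for $\tau^*=\|\cdot\|_*$ at every $x\in X$ where $\{f_1,\dots,f_k,X^*\}$ is decouplable.*

*Proof.* By Proposition 2.1, only "$\subset$" needs proof. Let $x^*\in\partial f(x)$, and fix $\lambda>0$ such that (DC) holds for $\{f_1,\dots,f_k,-x^*\}$. Since $x$ minimizes $f-x^*$, the left side of (DC) equals $f(x)-\langle x^*,x\rangle$.

Let $\varepsilon>0$. Testing the right side on the tuples $(x+h_1,\dots,x+h_k,x+h_1)$, we find $\eta>0$ such that

$$F(h)\ge-\varepsilon^2/2\qquad\text{whenever }\|h\|\le\lambda+\eta\text{ and }\operatorname{diam}(h)\le\eta.$$

This applies to every $h$ within $\eta/2$ of a point of $\Delta B_\lambda(0)$. Hence $\Delta B_\lambda(0)\times\{-\varepsilon^2\}$ is at positive distance from $\operatorname{epi}F$. Lemma 3.1 gives $u^*\le F+\varepsilon^2$ with $\|\sigma u^*\|\le\varepsilon^2/\lambda$. Take $\varepsilon=1/n$ and apply Proposition 3.3. □

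**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, if $X$ is reflexive, then (1) holds for $\tau^*=\|\cdot\|_*$ at every $x\in X$.*

*Proof.* The unit ball of $X$ is weakly compact, so $\mu^*$ is the norm topology. Apply Theorem 4.1. □

**Remark 4.4.** The weak* assertion of Theorem 4.1 is [7, Theorem 4.1]. Theorem 4.2 and Corollary 4.3 are [7, Theorem 4.3] and [7, Corollary 4.4]. The hypotheses and the limiting sets are the same as there, and $x$ need not lie in $\operatorname{dom}f$. The Mackey assertion requires no extra work, and it yields the reflexive case without any verification of (DC).

### 4.3. The exact formula

**Theorem 4.5.** *Let $f_1,f_2:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous convex functions on a Banach space. Suppose that $0$ lies in the algebraic interior of $\operatorname{dom}f_1-\operatorname{dom}f_2$. Then $\partial(f_1+f_2)(x)=\partial f_1(x)+\partial f_2(x)$ for every $x\in X$.*

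*Proof.* The inclusion "$\supset$" follows by adding subgradient inequalities. For the converse, let $x^*\in\partial(f_1+f_2)(x)$, define $g_1$, $g_2$ and $F$ as in Section 3, and put

$$D=\{h\in X^2\mid\|h\|\le1,\ F(h)\le1\},\qquad C=\{h_1-h_2\mid h\in D\}.$$

If $h\in\operatorname{dom}F$, then $th\in D$ for small $t>0$. The hypothesis therefore makes the convex set $C$ absorbing. By Baire's theorem, its closure contains a ball $B_{2r}(0)$ with $r>0$.

Given $z_0\in B_r(0)$, choose inductively $h^n\in D$ such that

$$z_n:=2z_{n-1}-(h^n_1-h^n_2)\in B_r(0).$$

Since $D$ is bounded, closed and convex, $h=\sum_{n\ge1}2^{-n}h^n$ belongs to $D$. Moreover, $h_1-h_2=z_0$. Thus $B_r(0)\subset C$.

The convex function $p(z)=\inf\{F(h)\mid h_1-h_2=z\}$ is therefore at most $1$ on $B_r(0)$, and $p(0)=0$ by (4). Hence it is continuous at $0$ and has a subgradient $z^*$ there. This means that

$$\langle z^*,h_1-h_2\rangle\le g_1(h_1)+g_2(h_2)\qquad\text{for all }h_1,h_2\in X.$$

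Taking $h_2=0$ gives $x^*+z^*\in\partial f_1(x)$, and taking $h_1=0$ gives $-z^*\in\partial f_2(x)$. □

**Remark 4.6.** This classical result appears as [7, Theorem 4.6]. The proof above is the standard marginal-function argument of Rockafellar [11] and Robinson [10], and we claim no novelty for it. It is not used in the proofs of the fuzzy formulas.

## References

[1] H. Attouch, J.-B. Baillon, M. Théra: Variational sum of monotone operators, J. Convex Anal. 1 (1994) 1–29.

[2] J. M. Borwein: A note on ε-subgradients and maximal monotonicity, Pacific J. Math. 103 (1982) 307–314.

[3] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[4] S. P. Fitzpatrick, S. Simons: The conjugates, compositions and marginals of convex functions, J. Convex Anal. 8 (2001) 423–446.

[5] A. Hantoute, A. Y. Kruger, M. A. López: Optimality conditions and subdifferential calculus for infinite sums of functions, arXiv:2409.00573 (2024).

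[6] J.-B. Hiriart-Urruty, R. R. Phelps: Subdifferential calculus using ε-subdifferentials, J. Funct. Anal. 118 (1993) 154–166.

[7] F. Jules, M. Lassonde: Formulas for subdifferentials of sums of convex functions, J. Convex Anal. 9 (2002) 519–533.

[8] M. Lassonde: Subdifferential stability and subdifferential sum rules, arXiv:1812.11464 (2019).

[9] J.-P. Penot: Subdifferential calculus without qualification assumptions, J. Convex Anal. 3 (1996) 207–219.

[10] S. M. Robinson: Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130–143.

[11] R. T. Rockafellar: Conjugate Duality and Optimization, CBMS Regional Conference Series in Applied Mathematics 16, SIAM, Philadelphia (1974).

[12] L. Thibault: A generalized sequential formula for subdifferentials of sums of convex functions defined on Banach spaces, in: Recent Developments in Optimization (Dijon, 1994), Lecture Notes in Econ. and Math. Systems 429, Springer, Berlin (1995) 340–345.

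[13] L. Thibault: Sequential convex subdifferential calculus and sequential Lagrange multipliers, SIAM J. Control Optim. 35 (1997) 1434–1444.

[14] L. Thibault: Limiting convex subdifferential calculus with applications to integration and maximal monotonicity of subdifferential, in: Constructive, Experimental and Nonlinear Analysis (Limoges, 1999), CMS Conf. Proc. 27, Amer. Math. Soc., Providence (2000) 279–289.
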